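# Directional Nonlinear Principal Components under Ellipticity: a failure of Fisher consistency and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional nonlinear principal components select the radii of the unit ball whose images under the center-outward quantile function have the largest expected squared length. We ask whether, at an elliptical distribution, they return the eigenvectors of the scatter matrix. In general they do not. For every non-spherical scatter matrix, in every dimension $d\ge2$, the first direction selected by the trimmed criterion fails to be an eigenvector for an open and dense set of radial laws. In an explicit singular planar family, its angle with the major axis approaches 45°. Log-concavity does not help: every power exponential family with tails lighter than the Gaussian contains counterexamples in all large dimensions. Measuring each curve along its own direction, however, recovers all eigenvectors, in the right order, at every smooth positive unimodal elliptical density.

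## 1 Introduction

Elliptical distributions are the standard test for an extension of Principal Component Analysis (PCA). Their principal axes are unambiguous, with or without moments, and a method that returns these axes is called *Fisher-consistent*. Spatial-sign PCA has this property (Marden, 1999). The transport-based components of Gunsilius and Schennach (2023) have it at the Gaussian.

### 1.1 The question

Hallin, Nordhausen and Radojicic (2026), hereafter HNR, build a nonlinear and one-sided PCA on the center-outward quantile function of Hallin et al. (2021). They first rewrite classical PCA in terms of a map that sends the unit ball to an elliptical law and keeps radii straight. They then replace that map by the monotone transport, and replace squared norms by squared arc lengths.

As HNR point out, the two maps agree only in the spherical case, where no direction is preferred. This leaves a basic question open: *do the new principal directions of a non-spherical elliptical law coincide with the classical ones?*

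### 1.2 The answer

By symmetry, the image of a radius pointing along an eigenvector is straight. The images of the other radii bend, and arc length rewards bending. We show that this reward can outweigh the larger spread along the major axis. It does so in an explicit example (Proposition 3.1), for generic radial laws (Theorem 3.1), and for standard log-concave families (Theorem 3.2). A criterion that discards the sideways motion is Fisher-consistent (Theorem 4.1). The Gaussian case of the original criterion is not settled here.

### 1.3 Earlier work

We know of no previous study of this question. The quantile function of a non-spherical elliptical law has no known closed form; see Ansari and Rüschendorf (2026) for transport between elliptical laws. Its regularity is due to Figalli (2018), and Wang and Li (2027) prove that the center-outward median is a single point.

Our structural tool, Proposition 2.1, uses two-point rearrangement (Brock and Solynin, 2000). Comparing Kantorovich potentials through their maxima and minima is also the method of Léger and Sylvestre (2025). Theorem 3.1 uses a layered counterpart of the periodic Monge–Ampère correctors of Caffarelli and Li (2004) and Jin et al. (2026). As in De Philippis and Figalli (2013), convergence of Hessians comes from near-equality in a determinant inequality.

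Section 2 sets up the problem. Section 3 contains the negative results, Section 4 the remedy, and Section 5 concludes. All proofs are in Appendix A.

## 2 Center-outward quantiles of elliptical distributions

### 2.1 Notation and the arc-length criterion

Let $d\ge2$, and write $\mathbb S_d$ for the open unit ball and $\mathcal S_{d-1}$ for the unit sphere. The spherical uniform law ${\rm U}_d$ has density $u_d(x)=|x|^{1-d}/|\mathcal S_{d-1}|$ on $\mathbb S_d$.

For any distribution $\rm P$ there is a unique convex function $\varphi$ on $\mathbb S_d$ with $\varphi(0)=0$ whose gradient $Q$ pushes ${\rm U}_d$ forward to $\rm P$ (McCann, 1995). This $Q$ is the *center-outward quantile function*. Put
$$\psi(y)\coloneqq\sup_{x\in\mathbb S_d}\{\langle x,y\rangle-\varphi(x)\},\qquad F\coloneqq\nabla\psi,\qquad K\coloneqq\partial\varphi(0)=\{\psi=0\}.$$

We use Theorem 1.1 of Figalli (2018) in the following form. If $\rm P$ has a positive $C^2$ density $f$, then $K$ is a compact convex null set, and $Q$ is a $C^2$ diffeomorphism from $\mathbb S_d\setminus\{0\}$ onto $\mathbb R^d\setminus K$ with inverse $F$. Moreover,
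$$\det D^2\psi=f/u_d(F)\quad\text{on }\mathbb R^d\setminus K.\tag{2.1}$$

The *sign curve* in direction $u\in\mathcal S_{d-1}$ is $r\mapsto Q(ru)$. Let $L^\varepsilon(r,u)$ be its length over $(\varepsilon,r]$, and set
$$M^{\varepsilon,\delta}(u)\coloneqq\int_\varepsilon^{1-\delta}L^\varepsilon(r,u)^2\,dr,\qquad M\coloneqq M^{0,0}.$$
HNR first define their directions through $M$. Their asymptotic theory targets the maximizers of $M^{\varepsilon,\delta}$ with $\varepsilon,\delta>0$. In both cases the first direction maximizes the criterion over $\mathcal S_{d-1}$. Each later direction maximizes it over the unused antipodes of earlier directions and the unit vectors orthogonal to all of them.

Choose coordinates so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and let $\|y\|_\Sigma\coloneqq|\Sigma^{-1/2}y|$. Denote by $\mathcal E_\Sigma$ the set of laws with a positive $C^2$ density of the form $f(y)=g(\|y\|_\Sigma)$. Call such a law *unimodal* if $g$ is nonincreasing. Denote by $\mathcal V$ the set of unit eigenvectors of $\Sigma$.

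For ${\rm P}\in\mathcal E_\Sigma$, uniqueness makes $\varphi$ and $\psi$ invariant under every orthogonal matrix that commutes with $\Sigma$. Hence $Q_k(x)$ has the sign of $x_k$, and $D^2\varphi$ is diagonal on the coordinate axes. For $e\in\mathcal V$ we have $Q(re)=q_e(r)e$, where $q_e$ is increasing and depends only on the eigenvalue of $e$. Therefore
$$M^{\varepsilon,\delta}(e)=\int_\varepsilon^{1-\delta}\{q_e(r)-q_e(\varepsilon+)\}^2\,dr.\tag{2.2}$$

### 2.2 An ordering inequality

For $x\ne0$, let $\rho_k(x)\coloneqq Q_k(x)/x_k>0$. Where $x_k=0$, extend it continuously by $\varphi_{kk}(x)$.

**Proposition 2.1.** *Let ${\rm P}\in\mathcal E_\Sigma$, $\lambda_i>\lambda_j$, and $x\in\mathbb S_d$ with $(x_i,x_j)\neq(0,0)$.*

1. *We have $\rho_i(x)/\rho_j(x)<\lambda_i/\lambda_j$.*
2. *If $\rm P$ is unimodal, then also $\rho_i(x)/\rho_j(x)>1$.*

*Moreover, $K=\{0\}$ whenever $\rm P$ is unimodal.*

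In the plane, the direction of $Q(x)$ at a unimodal law thus lies strictly between those of $x$ and $\Sigma x$, unless $x$ is on an axis. Part 1 says that $x$ is then never normal to the density contour through $Q(x)$, and this drives Theorem 3.1. Part 2 yields Theorem 4.1.

## 3 Failure of Fisher consistency

### 3.1 A planar example

We begin with a singular law for which everything can be computed. Its sign curves have one jump, whose size is counted in their length.

**Proposition 3.1.** *Let $d=2$, $0<p<1$, and $\Sigma^{1/2}=\operatorname{diag}(1+\eta,1-\eta)$. Let $\rm P$ put mass $p$ at the origin and mass $1-p$ on the law of $\Sigma^{1/2}S$, where $S$ is uniform on the circle. Put $l\coloneqq\log(1/p)$ and $\kappa\coloneqq(2-p)/(1+4l)$. As $\eta\downarrow0$, uniformly in $\theta$,*
$$M(\cos\theta,\sin\theta)=1-p+4\kappa\eta\Big\{l\cos2\theta+\Big(\frac{1-p}{p}-l\Big)|\sin2\theta|\Big\}+O(\eta^2).\tag{3.1}$$
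*Consequently, the angle between any maximizer and the major axis tends to*
$$\theta_p=\frac12\arctan\Big(\frac{1-p}{p\log(1/p)}-1\Big)>0.$$
*For small $\eta$ and large $n$, the law ${\rm P}*\mathcal N(0,\Sigma/n)\in\mathcal E_\Sigma$ also satisfies $\sup M>\max_{\mathcal V}M$.*

The angle $\theta_p$ is about 12° for $p=0.5$ and 35.5° for $p=0.1$. It tends to 45° as $p\downarrow0$, and no planar direction is farther than that from both eigenvectors.

The cosine term in (3.1) is the classical advantage of the major axis. The sine term is the distance that the sign curve slides along the ellipse. It has a kink at each axis, so every eigenvector is a local *minimum* of the first-order term.

### 3.2 Generic radial laws

The same kink can be produced near any elliptical law, by a fine layering of its density.

**Theorem 3.1.** *Let $d\ge2$, let $\Sigma$ not be a multiple of the identity, and let $0<\varepsilon<1-\delta<1$. The set of ${\rm P}\in\mathcal E_\Sigma$ for which no maximizer of $M^{\varepsilon,\delta}$ is an eigenvector of $\Sigma$ is open and dense in $\mathcal E_\Sigma$ for the topology of weak convergence.*

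The approximating densities in the proof stay within constant factors of the original one. In particular, every non-spherical Gaussian is a weak limit of counterexamples with Gaussian tails.

At each counterexample, a maximizer $u$ has nonzero components in two eigenspaces. Changing the sign of one of them gives a maximizer different from $\pm u$. The first principal direction is therefore generically not identified, even up to sign.

### 3.3 Log-concave laws

One may suspect that oscillating or multimodal densities are to blame. The next result rules this out.

**Theorem 3.2.** *For every $\beta>2$ there is $b_0>0$ with the following property. Let $0<b<b_0$ and $\Sigma=\operatorname{diag}(1,\dots,1,b^2)$, and let $\rm P$ have density proportional to $\exp(-\|y\|_\Sigma^\beta)$. Then, for all sufficiently large $d$,*
$$\sup_{\mathcal S_{d-1}}M>\max_{\mathcal V}M.$$
*For each such $d$, the same holds for $M^{\varepsilon,\delta}$ whenever $\varepsilon$ and $\delta$ are small enough.*

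The exponent may be arbitrarily close to the Gaussian value 2, and the condition number of $\Sigma$ does not grow with $d$. The repeated eigenvalue is inessential: for small positive trimming levels, the inequality persists under small perturbations of $\Sigma$.

## 4 A Fisher-consistent criterion

By monotonicity of $Q$, the sign curve in direction $u$ always advances along $u$. Its orthogonal projection on $\mathbb Ru$ therefore has length $\int_0^r\langle\frac{d}{dt}Q(tu),u\rangle\,dt$. For $0<\delta<1$, consider the trimmed expected projected length
$$R^\delta(u)\coloneqq\int_0^{1-\delta}\int_0^r\Big\langle\frac{d}{dt}Q(tu),u\Big\rangle\,dt\,dr.$$

For any positive continuous density, $K$ is a single point $m$ (Wang and Li, 2027, Theorem 1.3). Hence
$$R^\delta(u)=\varphi\big((1-\delta)u\big)-(1-\delta)\langle m,u\rangle.$$
This criterion is one-sided and orthogonally equivariant, and it needs no moments. By Lemma A.2, it is also continuous under weak convergence within this class, uniformly in $u$. The principal curves attached to the selected directions remain nonlinear sign curves.

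**Theorem 4.1.** *Let ${\rm P}\in\mathcal E_\Sigma$ be unimodal, with $\lambda_1>\dots>\lambda_d$, and let $0<\delta<1$. Apply the sequential rule of Section 2.1 to $R^\delta$. Then, for $k=1,\dots,d$, the directions selected at steps $2k-1$ and $2k$ are $e_k$ and $-e_k$, in either order.*

This covers the Gaussian, all Student laws, and the laws of Theorem 3.2 after a perturbation that separates the eigenvalues.

## 5 Conclusion and outlook

Maximizing squared arc lengths of sign curves does not extend classical PCA on the elliptical model. The discrepancy is in the population functional, so larger samples do not remove it. Projecting each sign curve on its own direction removes it at unimodal laws.

Two questions remain open. The first is whether the arc-length criterion is Fisher-consistent at the Gaussian itself. The proof of Theorem 3.2 depends on $\beta>2$ through inequality (A.7), which has no solution at $\beta=2$. The second concerns the size of the deviation. We compute the angle only in the singular example, and for smooth densities we prove only that it is not zero.

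# Appendix

## A Proofs

### A.1 Two preliminary lemmas

**Lemma A.1.** *Let $X\sim\rm P$, and let $S$ be symmetric positive definite with condition number $\kappa$. For $x\in\mathbb S_d$ and $y\in\partial\varphi(x)$,*
$${\rm P}\big[\,|SX|\ge|Sy|/2\,\big]\ge\frac1d\Big(\frac{1-|x|}{4\kappa}\Big)^d.$$

*Proof.* We may assume that $y\ne0$ and that $S$ has largest eigenvalue 1. Put $\eta=(1-|x|)/4$ and $v=Sy/|Sy|$. If $|z-3\eta v|<\eta$, then $x'=x+Sz$ lies in $\mathbb S_d$. For almost every such $z$, monotonicity gives
$$4\eta|SQ(x')|\ge\langle SQ(x'),z\rangle\ge\langle Sy,z\rangle\ge2\eta|Sy|.$$
The points $x'$ fill a volume of at least $(\eta/\kappa)^d|\mathbb S_d|$, and $u_d\ge1/(d|\mathbb S_d|)$ on the ball. ∎

We use the following fact repeatedly (Rockafellar, 1970, Theorem 24.5). If convex functions $h_n$ converge to $h$ on an open convex set and $x_n\to x$ in that set, then for every $\eta>0$, eventually
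$$\partial h_n(x_n)\subset\partial h(x)+\eta\,\overline{\mathbb S}_d.\tag{A.1}$$

**Lemma A.2.** *If ${\rm P}_n\to\rm P$ weakly, then $\varphi_n\to\varphi$ locally uniformly in $\mathbb S_d$, and $\psi_n\to\psi$ locally uniformly in $\mathbb R^d$. Their gradients converge locally uniformly wherever the limit is $C^1$.*

*Proof.* By tightness and Lemma A.1, the $\varphi_n$ are equi-Lipschitz on compact sets. By (A.1), the gradient of any subsequential limit pushes ${\rm U}_d$ to $\rm P$, so that limit is $\varphi$.

Extend the potentials as closed convex functions, equal to $+\infty$ outside the closed ball. They converge on a dense set, so they epi-converge. Their conjugates then epi-converge too, and hence converge locally uniformly (Rockafellar and Wets, 1998, Theorems 7.17 and 11.34). The last claim follows from (A.1). ∎

### A.2 Proof of Proposition 2.1

We treat both parts together. In each case $h$ is convex on a domain $\Omega$, its conjugate is $h^*$, and $\nabla h$ pushes a density $\mu$ forward to a density $\nu$.

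- For part 1, take $\Omega=\mathbb R^d$ and $h(z)=\psi(\Sigma^{1/2}z)$. Then $\mu(z)\propto g(|z|)$ and $\nu(x)\propto u_d(\Sigma^{-1/2}x)$.
- For part 2, take $\Omega=\mathbb S_d$, $h=\varphi$, $\mu=u_d$ and $\nu=f$.

Let $\theta$ be the polar angle in the $(i,j)$-plane, measured from $e_i$. In both cases $\mu$ is spherical and positive on $\Omega$. With the other polar coordinates fixed, $\nu$ is a nondecreasing function of $\cos2\theta$. The functions $h$ and $h^*$ are even in each coordinate.

*Step 1: $h$ is nonincreasing in $\theta\in[0,\pi/2]$.* We may assume that $\rm P$ has a finite mean. Otherwise, multiply $g(s)$ by $e^{-s^2/n}$, normalize, and use Lemma A.2. Then $h$ is $\mu$-integrable and $h^*$ is $\nu$-integrable.

Fix $\theta_0\in(0,\pi/2)$. Let $\sigma$ be the reflection $\theta\mapsto2\theta_0-\theta$, and let $\mathcal H=\{\sin2(\theta_0-\theta)>0\}$. Up to a null set, $\sigma$ exchanges $\mathcal H$ and its complement. Since
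$$\cos2\theta-\cos2(2\theta_0-\theta)=2\sin2\theta_0\,\sin2(\theta_0-\theta),$$
we have $\nu\ge\nu\circ\sigma$ on $\mathcal H$. Define
$$(\tilde h,\tilde k)\coloneqq\begin{cases}\big(\max(h,h\circ\sigma),\ \min(h^*,h^*\circ\sigma)\big)&\text{on }\mathcal H,\\ \big(\min(h,h\circ\sigma),\ \max(h^*,h^*\circ\sigma)\big)&\text{off }\mathcal H.\end{cases}$$
Pairing each point with its reflection gives $\int\tilde h\,\mu=\int h\,\mu$ and $\int\tilde k\,\nu\le\int h^*\nu$.

We claim that $\tilde h(z)+\tilde k(x)\ge\langle z,x\rangle$. Write $z=(z_\parallel,z_\perp,z'')$, where the first two coordinates run along and across the mirror in the $(i,j)$-plane, oriented so that $\mathcal H=\{z_\parallel z_\perp>0\}$. Since $h$ is invariant under the half-turn of this plane,
$$h(z)+h^*(x)\ge c(z,x)\coloneqq|z_\parallel x_\parallel+z_\perp x_\perp|+\langle z'',x''\rangle\ge\langle z,x\rangle.$$
Note that $c(\sigma z,\sigma x)=c(z,x)$.

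If the sum $\tilde h(z)+\tilde k(x)$ contains a maximum, it dominates either $h(z)+h^*(x)$ or $h(\sigma z)+h^*(\sigma x)$, and the claim follows. Otherwise $z\notin\mathcal H$ and $x\in\mathcal H$, and the sum is at least $\min\{c(z,x),c(\sigma z,x)\}$. This minimum is $c(z,x)$, because $z_\parallel x_\parallel$ and $z_\perp x_\perp$ then have opposite signs. The claim is proved.

The nonnegative function $\tilde h(z)+\tilde k(\nabla h(z))-\langle z,\nabla h(z)\rangle$ thus has nonpositive $\mu$-integral, so it vanishes almost everywhere. It follows that $\tilde h-\langle\cdot,\nabla h(z)\rangle$ is minimal at $z$, for almost every $z$. Now $\tilde h$ is locally Lipschitz, because $h=h\circ\sigma$ on $\partial\mathcal H$. Hence $\nabla\tilde h=\nabla h$ almost everywhere, and $\tilde h=h$ since the two agree at 0.

Thus $h\ge h\circ\sigma$ on $\mathcal H$. Taking $\theta_0$ to be the midpoint of two given angles completes Step 1.

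*Step 2: strictness.* Work in $\{z\in\Omega:z_i,z_j>0\}$, from which we remove $\Sigma^{-1/2}K$ in the case of part 1. There $h$ is $C^3$, and $\nabla h$ has positive $i$th and $j$th coordinates. By Step 1,
$$W\coloneqq-\partial_\theta h=z_jh_i-z_ih_j\ge0.$$
Apply $\partial_\theta$ to the equation $\log\det D^2h+\log\nu(\nabla h)=\log\mu$. This gives
$$\operatorname{tr}\{(D^2h)^{-1}D^2W\}+\langle(\nabla\log\nu)(\nabla h),\nabla W\rangle=(\partial_\theta\log\nu)(\nabla h)\le0.$$

For part 1 the right-hand side is strictly negative. For part 2 the region is connected, and the right-hand side is not identically zero because $g$ is not constant. The strong maximum principle gives $W>0$ in both cases, that is, $h_i/z_i>h_j/z_j$.

On the faces where exactly one of $z_i,z_j$ vanishes, we have $W=0$. Hopf's lemma extends the strict inequality to these faces, with $h_k/z_k$ read as $h_{kk}$ when $z_k=0$. Finally, $h_k/z_k$ equals $\lambda_k/\rho_k$ in part 1 and $\rho_k$ in part 2. Both parts follow by symmetry.

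*Step 3: the median.* Suppose that $\rm P$ is unimodal and $K\ne\{0\}$. Being convex and symmetric in each coordinate, $K$ contains some $te_j$ with $t>0$.

- If $\lambda_k\le\lambda_j$, Step 1 (or symmetry) gives $\psi(t\sqrt{\lambda_k/\lambda_j}\,e_k)\le\psi(te_j)=0$.
- If $\lambda_k>\lambda_j$, Step 1 gives $\varphi(x)\ge\varphi(x_ke_k)\ge\varphi(x_ke_j)\ge t|x_k|$, so $te_k\in K$.

Thus $K$ contains a segment of every axis and has positive volume, a contradiction. ∎

### A.3 Proof of Proposition 3.1

Write $v_\alpha=(\cos\alpha,\sin\alpha)$ and $v_\alpha^\perp=dv_\alpha/d\alpha$. Let $k$ be a periodic function that is $C^2$-close to the constant $p$. It is the support function of a convex body $C$. We look for the potential in the form $\varphi(x)=\operatorname{dist}(\Sigma^{1/2}x,C)$.

The points $z=\Sigma^{1/2}x$ outside $C$ are parametrized by
$$z=\lambda v_\alpha+k'(\alpha)v_\alpha^\perp,\qquad\lambda>k(\alpha),$$
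with $dz=(\lambda+k'')\,d\lambda\,d\alpha$. At such points $Q(x)=\Sigma^{1/2}v_\alpha$, while $Q(x)=0$ when $z$ is inside $C$. Hence $Q$ pushes ${\rm U}_2$ to $\rm P$ as soon as
$$\frac1{1-\eta^2}\int_{k(\alpha)}^{\lambda_+}\frac{\lambda+k''(\alpha)}{|\Sigma^{-1/2}z|}\,d\lambda=1-p\qquad\text{for all }\alpha,$$
where $\lambda_+$ is the positive root of $|\Sigma^{-1/2}z|=1$.

The left-hand side is a smooth map of $(\eta,k)\in\mathbb R\times C^2$ into $C^0$, and it equals $1-p$ at $(0,p)$. Its differential at that point is
$$(\dot\eta,\dot k)\mapsto(2-p)\dot\eta\cos2\alpha+l\,\dot k''-\dot k,$$
which is invertible in $\dot k$. The implicit function theorem gives a solution $k=p+\eta\kappa\cos2\alpha+O(\eta^2)$ in $C^2$.

Now follow the ray $x=rv_\theta$, and write $\Sigma^{1/2}v_\theta=mv_{\theta'}$. Then $m=1+\eta\cos2\theta+O(\eta^2)$ and $\theta'=\theta+O(\eta)$. Outside $C$ we have
$$rm\cos(\theta'-\alpha)=\lambda,\qquad rm\sin(\theta'-\alpha)=k'(\alpha).$$
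It follows that $\alpha=\theta+O(\eta)$, and that the ray leaves $C$ at
$$r_*=p+\eta(\kappa-p)\cos2\theta+O(\eta^2).$$
Differentiating the second relation in $r$ gives
$$\frac{d\alpha}{dr}=\frac{k'(\alpha)}{r(\lambda+k'')}=-\frac{2\eta\kappa\sin2\theta}{r^2}+O(\eta^2).$$

The sign curve stays at 0 until $r_*$, jumps to the ellipse, and then slides along it. For $r>r_*$, therefore,
$$L^0(r,v_\theta)=1+\eta\cos2\theta+2\eta\kappa|\sin2\theta|\,(1/p-1/r)+O(\eta^2).$$
Squaring, integrating over $(r_*,1)$, and using $2-p-\kappa=4l\kappa$ gives (3.1). Since $l<(1-p)/p$, the formula for $\theta_p$ follows.

The convolutions converge weakly to $\rm P$ and have bounded fifth moments. Lemma A.1 gives $|Q_n(x)|\le C(1-|x|)^{-2/5}$. By (2.2), Lemma A.2 and dominated convergence, $\limsup M_n(e)\le M(e)$ for $e\in\mathcal V$. Inscribed polygons and Fatou's lemma give $\liminf M_n(u)\ge M(u)$ for every $u$. This proves the last assertion. ∎

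### A.4 Proof of Theorem 3.1

In this proof we write $M$ for $M^{\varepsilon,\delta}$ and $L$ for $L^\varepsilon$. The function $M$ is continuous on the sphere, so the set in question is $\{{\rm P}:\max M>\max_{\mathcal V}M\}$.

Let ${\rm P}_n\to\rm P$ in $\mathcal E_\Sigma$. By Lemma A.2 and (2.2),
$$\max_{\mathcal V}M_n\to\max_{\mathcal V}M.\tag{A.2}$$
Lower semicontinuity of length gives $\liminf M_n(u)\ge M(u)$ for each $u$. The set is therefore open.

To prove density, fix ${\rm P}\in\mathcal E_\Sigma$. Let $w$ be smooth, positive and 1-periodic, with mean 1. Put $w_n(y)=w(n\|y\|_\Sigma^2)$, and let ${\rm P}_n\in\mathcal E_\Sigma$ have density $\gamma_nw_nf$, where $\gamma_n$ is a normalizing constant. Periodic averaging shows that $\gamma_n\to1$ and that ${\rm P}_n\to\rm P$ weakly.

On $\mathbb R^d\setminus K$, define
$$G=D^2\psi,\qquad H=G^{-1},\qquad N=\Sigma^{-1}y,\qquad B=\frac{HNN'H}{N'HN},\qquad A=H-B.$$
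These fields are $C^1$. The matrix $H^{-1/2}BH^{-1/2}$ is an orthogonal projection of rank one, and $AN=0$.

*Step 1: the corrector.* Let $G_n=D^2\psi_n$ and $\hat H_n=A+B/w_n$. We show that
$$G_n^{-1}-\hat H_n\to0\quad\text{locally in measure on }\mathbb R^d\setminus K.\tag{A.3}$$

Take $0\le\chi\in C_c^1(\mathbb R^d\setminus K)$. By Lemma A.2, for large $n$ the support of $\chi$ avoids $K_n$, and $F_n\to F$ uniformly on it. Since $\nabla w_n$ is parallel to $N$, we have $A\nabla w_n=0$. The divergence of $\chi(w_nA+B)$ is therefore bounded uniformly in $n$, and integration by parts gives
$$\int\chi\operatorname{tr}\{(w_nA+B)(G_n-G)\}=-\int\big\langle\operatorname{div}\{\chi(w_nA+B)\},F_n-F\big\rangle\to0.$$

Put $Z_n=\hat H_n^{1/2}G_n\hat H_n^{1/2}$. Since $\operatorname{tr}\{(w_nA+B)G\}=(d-1)w_n+1$ and $w_n\rightharpoonup1$, the last display yields
$$\int\chi w_n(\operatorname{tr}Z_n-d)\to0.$$
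Also $\det\hat H_n=\det H/w_n$. By (2.1), $\det Z_n=\gamma_nu_d(F)/u_d(F_n)$, which tends to 1 uniformly on the support of $\chi$. Consequently,
$$\int\chi w_n\,(\operatorname{tr}Z_n-d-\log\det Z_n)\to0.$$
The bracket is the sum of $z-1-\log z$ over the eigenvalues $z$ of $Z_n$. Hence $Z_n\to I$ in measure on $\{\chi>0\}$, which proves (A.3).

*Step 2: lengths.* For $x=tu$ with $u\in\mathcal S_{d-1}$, evaluate $A$ and $B$ at $Q(x)$ and set
$$v_w(x)=\int_0^1|w(s)Au+Bu|\,ds.$$
Let $\zeta\ge0$ be continuous with compact support in $\mathbb S_d\setminus\{0\}$. The change of variables $x=F_n(y)$ gives
$$\int\zeta(x)\,|D^2\varphi_n(x)u|\,d{\rm U}_d=\int\zeta(F_n)\frac{|G_n^{-1}F_n|}{|F_n|}\,\gamma_nw_nf\,dy.$$
By (A.3), nonnegativity of the integrand, and periodic averaging, the lower limit of this quantity is at least $\int\zeta v_w\,d{\rm U}_d$.

Let $\mathcal C$ be an open spherical cap, and let $\mathbb E_{\mathcal C}$ denote the uniform average over $u\in\mathcal C$. Letting $\zeta$ increase to the indicator of $\{tu:\varepsilon<t<r,\ u\in\mathcal C\}$, we obtain
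$$\liminf_n\mathbb E_{\mathcal C}L_n(r,u)\ge\mathbb E_{\mathcal C}\int_\varepsilon^rv_w(tu)\,dt.$$
By Jensen's inequality, $\max M_n\ge\int_\varepsilon^{1-\delta}\{\mathbb E_{\mathcal C}L_n(r,u)\}^2dr$. Apply Fatou's lemma, and then shrink $\mathcal C$ to a point. For every $u$ this gives
$$\liminf_n\max M_n\ge\int_\varepsilon^{1-\delta}\Big(\int_\varepsilon^rv_w(tu)\,dt\Big)^2dr.\tag{A.4}$$

For vectors $a,b$ and $w>0$, we have $|wa+b|\ge w|a|+|b|-2\min(w,1)\max(|a|,|b|)$. We can choose $w$ with $\int_0^1\min(w,1)$ arbitrarily small. The right-hand side of (A.4) can therefore be made arbitrarily close to
$$\bar M(u)\coloneqq\int_\varepsilon^{1-\delta}\Big(\int_\varepsilon^r\big(|Au|+|Bu|\big)\,dt\Big)^2dr.$$

*Step 3: the kink.* Let $e_i$ maximize $M$ over $\mathcal V$. Choose $j$ with $\lambda_j\ne\lambda_i$, and put $u_\theta=\cos\theta\,e_i+\sin\theta\,e_j$. All expansions below are uniform in $t\in[\varepsilon,1-\delta]$.

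At $x=te_i$, the matrix $H$ is diagonal and $N$ is parallel to $e_i$. Hence $Be_i=\varphi_{ii}e_i\neq0$ and $Ae_j=\varphi_{jj}e_j$. Near $\theta=0$, the function $|Bu_\theta|$ is $C^1$ and even in $\theta$, so
$$|Bu_\theta|=\varphi_{ii}(te_i)+o(\theta).$$

At $x=tu_\theta$, the vector $N$ is proportional to $(\rho_i/\lambda_i)\cos\theta\,e_i+(\rho_j/\lambda_j)\sin\theta\,e_j$. Since $AN=0$,
$$Au_\theta=\sin\theta\,\Big(1-\frac{\lambda_i\rho_j}{\lambda_j\rho_i}\Big)Ae_j.$$
By Proposition 2.1(1), the bracket does not vanish at $\theta=0$. Thus $|Au_\theta|=k(t)|\theta|+o(\theta)$, with $k$ continuous and positive. It follows that
$$\bar M(u_\theta)=M(e_i)+2|\theta|\int_\varepsilon^{1-\delta}L(r,e_i)\int_\varepsilon^rk(t)\,dt\,dr+o(\theta).$$

Fix a small $\theta\neq0$ with $\bar M(u_\theta)>M(e_i)$. Then fix $w$ so that the right-hand side of (A.4) at $u_\theta$ exceeds $M(e_i)$. By (A.2), $\max M_n>\max_{\mathcal V}M_n$ for all large $n$. ∎

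### A.5 Proof of Theorem 3.2

Rescaling $\rm P$ does not affect the statement. We may therefore take $f\propto\exp\{-dV(\|y\|_\Sigma)\}$ with $V(s)=s^\beta/\beta$. Put $c=e^{V(1)}>1$. By Proposition 2.1, $K=\{0\}$. Throughout, $b$ is fixed and limits are taken as $d\to\infty$.

By symmetry, $\varphi$ and $\psi$ depend only on the norm $t$ of the first $d-1$ coordinates and on the last coordinate $a$. We use these as planar coordinates, writing $x=(x_t,x_a)$, $Q=(Q_t,Q_a)$, and $s=(t^2+a^2/b^2)^{1/2}$.

Laplace's method for the normalizing constant turns (2.1) into
$$\det D^2\psi=|\nabla\psi|^{d-1}\big(ce^{-V(s)}\big)^de^{o(d)},\tag{A.5}$$
where $o(d)$ does not depend on the point. It also shows that, under $\rm P$, the pair $(t,a)$ has density $t^{-2}e^{-dI(t,a)+o(d)}$, where
$$I(t,a)\coloneqq V(s)-V(1)-\log t\ \ge\ \tfrac12(s-1)^2+\log(s/t).$$
The inequality holds because $V(s)-\log s$ is minimal at 1 and has second derivative at least 1. In particular, a compact set $C$ has probability at most $\exp\{-d\min_CI+o(d)\}$.

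Under ${\rm U}_d$, the pair $(x_t,x_a)$ has a uniform radius and an independent polar angle $\theta$ with density $e^{o(d)}\cos^{d-2}\theta$.

Finally, $\mathbb E\,e^{d\|X\|_\Sigma}\le e^{Cd}$, where $C$ depends only on $\beta$. Lemma A.1 with $S=\Sigma^{-1/2}$ gives, with another such constant,
$$|Q(x)|\le\|Q(x)\|_\Sigma\le C\Big(1+\log\frac1{b(1-|x|)}\Big).\tag{A.6}$$
Since $q_{e_d}(r)=b\|Q(re_d)\|_\Sigma$, we have $M(e_d)\le1/2$ for all $d$ once $b$ is small.

The plan is to tilt $e_1$ towards $e_d$, and to show that the sign curve gains more length near the center than it loses farther out.

*Step 1: the loss.* Let $u=(\cos\theta,\sin\theta)$ with $0<\theta<\pi/4$, and let $\tau=\tan\theta$. We claim that
$$M(e_1)\to1,\qquad\liminf\int_0^1Q_t(ru)\,dr\ge1-2b\tau^2.$$
By (A.6), it suffices to argue along subsequences on which $\varphi$ converges locally uniformly in the unit disc, to a limit $\varphi_\infty$.

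Let $x\ne0$ have polar angle $\theta'\in[0,\pi/2)$. Every neighborhood of $x$ has mass at least $e^{-o(d)}\cos^d\theta'$. By (A.1), small neighborhoods of $x$ are eventually mapped into any prescribed compact neighborhood of $\partial\varphi_\infty(x)$. Comparing masses shows that $\partial\varphi_\infty(x)$ contains a point with $I\le-\log\cos\theta'$.

For $\theta'=0$, that point is $(1,0)$. Hence $\varphi_\infty(r,0)=r$ and $q_{e_1}(r)\to1$. By (A.6) and dominated convergence, $M(e_1)\to1$.

For $\theta'<\pi/4$, that point satisfies $t\ge s\cos\theta'$ and $s\le2$, and so $|a|\le2b\sin\theta'$. This bounds $\partial_a\varphi_\infty$ at points of differentiability. The bound extends to all subgradients, which are convex combinations of limits of gradients. Therefore $\limsup Q_a(ru)\le2b\sin\theta$.

For each $r_0<1$ we also have
$$\int_0^1\langle Q(ru),u\rangle\,dr\ge\varphi(r_0u)\ge\varphi(r_0\cos\theta,0)\to r_0\cos\theta.$$
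Combining these two facts with (A.6) proves the claim.

*Step 2: the axis.* For $0<t<1$, define $r_d(t)$ by $F(t,0)=(r_d(t),0)$. We claim that
$$r_d(t)^{1/d}\to e^{-I(t,0)}=c\,t\,e^{-V(t)}.$$
Write $r=r_d(t)$, and let $\eta>0$ be small. Monotonicity gives
$$(Q_t(x)-t)(x_t-r)+Q_a(x)\,x_a\ge0.$$

For the upper bound, consider the set where $|x|\le r/2$ and $|x_a|\le\eta|x|$. It has mass at least $r/4$ for large $d$. On it, $|Q|\le C_b$ by (A.6), so monotonicity gives $Q_t\le t+C_b\eta$. Hence
$$r/4\le e^{-dI(t+C_b\eta,0)+o(d)}.$$

For the lower bound, suppose that $Q_t(x)\le t-\eta$ and $|Q_a(x)|\le\eta^2$. Then $x_t\le r+\eta|x|$, so either $|x|\le r/\eta$ or $x_t\le2\eta|x|$. Hence
$$e^{-dI(t-\eta,0)-o(d)}\le r/\eta+(2\eta)^de^{o(d)}.$$
For small $\eta$ the last term is negligible compared with the left-hand side. Letting $\eta\downarrow0$ proves the claim.

The functions $r_d^{1/d}$ are increasing with values in $[0,1]$, and their limit increases continuously from 0 to 1. The convergence is therefore uniform on $[0,1]$.

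*Step 3: a barrier near the center.* Define the following constants, which depend only on $\beta$:
$$C_1=2^{\beta/2}\sup_{0<s\le\sqrt2}\frac{e^{2V(s)}-1}{s^\beta},\quad C_2=\sqrt{2+3C_1},\quad C_3=4(1+C_2)^2+2,\quad C_4=400\,C_3^2.$$
Because $\beta>2$, we can fix $\omega\in(0,1)$ such that
$$(2C_4\omega)^\beta\le\omega^2.\tag{A.7}$$
In particular $2C_4\omega<1$. Take $b$ so small that $\ell\coloneqq C_4b\le\omega/2$, and set $a_*=\omega\ell$.

On the cylinder $\mathcal D=\{t\le1,\ 0\le a\le2a_*\}$ we have $s^2\le t^2+(2C_4\omega)^2\le2$. By (A.7),
$$e^{2V(s)}-1\le C_1(t^2+\omega^2)\quad\text{on }\mathcal D.\tag{A.8}$$

Choose a smooth function $\vartheta:[0,2a_*]\to[\omega,\pi/2)$ such that $\vartheta(a)=\omega+C_2a/\ell$ on $[0,a_*]$, $\vartheta'\ge C_2/\ell$ throughout, and $\ell\tan\vartheta(2a_*)\ge1$. Define
$$n(t,a)=\big\{t^2+(t^2+\ell^2)\tan^2\vartheta(a)\big\}^{1/2},\qquad\bar\psi=(cn)^d.$$
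We show that $\psi\le\bar\psi$ on $\mathcal D$ for large $d$.

First consider the boundary. Where $t=1$ or $a=2a_*$, we have $n\ge1$, so $\bar\psi\ge c^d\ge2\ge|y|\ge\psi$. Where $a=0$, the difference $n-t$ is bounded below by a positive constant, while $\psi(t,0)\le r_d(t)$. Step 2 then gives $\psi\le\bar\psi$.

Next consider the interior. The Hessian of $\bar\psi$ has the eigenvalue $\bar\psi_t/t$ with multiplicity $d-2$. Its remaining $2\times2$ block has entries $O(d^2)\bar\psi$. The quantities $n$, $n_t/t$ and $|\nabla n|$ are bounded above and away from zero on $\mathcal D$. Consequently, uniformly on $\mathcal D$,
$$\frac{\det D^2\bar\psi}{|\nabla\bar\psi|^{d-1}}\le(c\Gamma)^de^{o(d)},\qquad\Gamma\coloneqq\frac{n\,n_t}{t|\nabla n|}.\tag{A.9}$$
Direct computation gives
$$\Gamma^{-2}=\frac{t^2+(t^2+\ell^2)^2\vartheta'^2\tan^2\vartheta}{t^2+(t^2+\ell^2)\tan^2\vartheta}.$$
Since $\tan\vartheta\ge\omega$, the inequality $\Gamma<e^{-V(s)}$ is implied by
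$$(t^2+\ell^2)\,\vartheta'^2>\frac{e^{2V(s)}-1}{\omega^2}+e^{2V(s)}.$$
The left-hand side is at least $(2+3C_1)(1+t^2/\ell^2)$. By (A.8) and $\ell\le\omega$, the right-hand side is at most $C_1(1+t^2/\ell^2)+1+2C_1$. Thus $\Gamma<e^{-V(s)}$ on the compact set $\mathcal D$.

At an interior maximum of $\psi-\bar\psi$, the two gradients would agree and $0<D^2\psi\le D^2\bar\psi$. For large $d$ this contradicts (A.5) and (A.9). Hence $\psi\le\bar\psi$ on $\mathcal D$.

Since $\tan x\le2x$ on $[0,1]$, we conclude that
$$\psi(\ell,a_*)^{1/d}\le c\,n(\ell,a_*)\le c\,\ell\{1+(C_3-2)\omega^2\}.\tag{A.10}$$

*Step 4: the gain.* Put $t_1=\ell(1+C_3\omega^2)$, so that $t_1\le2\ell\le\omega$. Since $V(t_1)\le\omega^2/2$,
$$t_1e^{-V(t_1)}\ge\ell\{1+(C_3-1)\omega^2\}.$$
Let $\xi=r_d(t_1)/2$. Step 2 and (A.10) show that $\xi\to0$ and $\psi(\ell,a_*)=o(\xi)$.

Take $\tau=3C_3\omega<1$, let $u$ be the corresponding direction in Step 1, and put $x^*=\xi(1,\tau)$. We have
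$$\varphi(x^*)\ge\xi(\ell+\tau a_*)-\psi(\ell,a_*),\qquad\varphi(\xi,0)\le\xi t_1.$$
By convexity in the second variable, for large $d$,
$$Q_a(x^*)\ge\frac{\varphi(x^*)-\varphi(\xi,0)}{\xi\tau}\ge a_*-\frac{t_1-\ell}{\tau}-o(1)\ge\frac{\omega\ell}2.$$
Monotonicity between $x^*$ and $(2\xi,0)$ gives $Q_t(x^*)\le t_1+\tau Q_a(x^*)$. At $x^*$, therefore,
$$|Q|-Q_t\ge\frac{Q_a^2}{2Q_t+Q_a}\ge\frac{Q_a^2}{4\ell+3Q_a}\ge\frac{\omega^2\ell}{22}.$$

The sign curve in direction $u$ starts at 0 and passes through $Q(x^*)$. For $r\ge|x^*|$, this gives
$$L^0(r,u)\ge|Q(x^*)|+Q_t(ru)-Q_t(x^*)\ge Q_t(ru)+\omega^2\ell/22.$$
By Jensen's inequality and Step 1,
$$\liminf M(u)^{1/2}\ge1-2b\tau^2+\frac{\omega^2\ell}{22}=1+\Big(\frac{400}{22}-18\Big)C_3^2\omega^2b>1.$$
Since $\max_{\mathcal V}M=\max\{M(e_1),M(e_d)\}\to1$, the first assertion follows.

For fixed $d$, monotone convergence gives $M^{\varepsilon,\delta}(u)\uparrow M(u)$ as $\varepsilon,\delta\downarrow0$, while $M^{\varepsilon,\delta}\le M$ on $\mathcal V$. This proves the second assertion.

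Finally, if $\Sigma_n\to\Sigma$, every limit of unit eigenvectors of $\Sigma_n$ lies in $\mathcal V$. The openness argument of Section A.4 therefore gives the stability in $\Sigma$ claimed after the theorem. ∎

### A.6 Proof of Theorem 4.1

By Proposition 2.1, $K=\{0\}$, so $R^\delta(u)=\varphi((1-\delta)u)$. For $i<j$ and $x_i,x_j>0$, the same proposition gives, in the $(i,j)$-plane,
$$\partial_\theta\varphi=x_ix_j(\rho_j-\rho_i)<0.$$

Let $u$ be a unit vector in the span of $e_k,\dots,e_d$, with $u_j\ne0$ for some $j>k$. Rotating $u$ in the $(k,j)$-plane until $u_j=0$ strictly increases $R^\delta$. The maximizers in this span are therefore exactly $\pm e_k$. In particular, $R^\delta(\pm e_k)>R^\delta(\pm e_{k+1})$.

Suppose that $\pm e_1,\dots,\pm e_{k-1}$ have been selected. The next step selects one of $\pm e_k$. Its antipode beats every remaining orthogonal direction, so it is selected next. Induction on $k$ completes the proof. ∎
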